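# A SHORT PROOF OF THE CODERIVATIVE CHARACTERIZATION OF QUASIMONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof, with no subdifferential calculus, of the second-order conditions of Nadi and Zafarani for quasimonotonicity. For a norm-w\* upper semicontinuous mapping with nonempty w\*-compact values on a reflexive space, the conditions are necessary, and they are sufficient if the mapping is also semisubmonotone. We also correct the companion statement for pseudomonotone mappings.

2020 *Mathematics subject classification*: primary 26B25; secondary 49J52, 49J53.

*Keywords and phrases*: quasimonotone mapping, quasiconvexity, regular coderivative, variational principle.

## 1. Introduction

The Hessian of a smooth quasiconvex function is positive semidefinite on the directions orthogonal to the gradient. Together with a condition at the degenerate points, this property characterizes quasiconvexity. Criteria of this type were obtained by Crouzeix and Ferland [2] for differentiable mappings and by Luc and Schaible [6] for locally Lipschitz mappings. Nadi and Zafarani [8, Theorem 3.15] extended them, by means of the regular coderivative, to set-valued mappings on separable reflexive spaces. Their characterization of quasiconvex functions is the case of the Clarke subdifferential.

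The proof in [8] reduces quasimonotonicity to a property of marginal functions restricted to lines. It finds regular or limiting subgradients of these restrictions with a prescribed sign, and returns to the whole space by three applications of an approximate chain rule. We replace these steps by one minimization over a ball, which produces an element of the coderivative explicitly and serves for both implications. No chain rule, sum rule, mean value theorem or limiting subdifferential is used. We quote only three general facts about reflexive spaces, and in $\mathbb R^n$ the proof needs nothing beyond compactness and elementary calculus.

Section 2 fixes the notation and states these facts. Section 3 contains the proof, its consequence for functions, and a counterexample to the pseudomonotone version [8, Theorem 3.19], followed by a corrected statement.

## 2. Basic definitions

Throughout, $X$ is a real reflexive Banach space, not necessarily separable, with dual $X^*$. The graph of $F:X\rightrightarrows X^*$ is denoted by $\operatorname{gph}F$. We refer to [7] for background.

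**Definition 2.1.** Let $(x,y)\in\operatorname{gph}F$ and $u\in X$. The *regular coderivative* $\widehat D^*F(x,y)(u)$ consists of all $z\in X^*$ such that
$$\langle z,x'-x\rangle-\langle y'-y,u\rangle\le o(\|x'-x\|+\|y'-y\|)$$
as $(x',y')\to(x,y)$ in norm within $\operatorname{gph}F$.

**Definition 2.2.** The mapping $F$ is *norm-w\* upper semicontinuous* if $\{x:F(x)\subseteq W\}$ is norm open whenever $W\subseteq X^*$ is w\*-open.

For a locally Lipschitz $f:X\to\mathbb R$, we write $f^\circ(x,u)$ for the Clarke directional derivative and
$$\partial_cf(x)=\{y\in X^*:\langle y,\cdot\rangle\le f^\circ(x,\cdot)\}$$
for the Clarke subdifferential. The mapping $\partial_c f$ is norm-w\* upper semicontinuous and has nonempty w\*-compact values. The function $f$ is *d-regular* if $f^\circ(x,u)=\liminf_{t\downarrow0}(f(x+tu)-f(x))/t$ for all $x,u$.

We use the following classical properties of reflexive spaces.

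**(A)** (Stegall [10]; see [9, Theorem 5.15].) Let $B\subseteq X$ be a closed ball, and let $\psi:B\to\mathbb R$ be lower semicontinuous and bounded below. Then there are $\xi\in X^*$ of arbitrarily small norm such that $\psi+\xi$ attains its minimum on $B$.

**(B)** (See [11].) There is an equivalent norm on $X$ for which $q:=\|\cdot\|^2$ is Fréchet differentiable.

**(C)** (Eberlein–Šmulian.) Every w\*-compact subset of $X^*$ is w\*-sequentially compact.

The notions studied below are unchanged by equivalent renorming, so we fix a norm as in (B). Note that $\|q'(x)\|=2\|x\|$. In $\mathbb R^n$, one takes the Euclidean norm and $\xi=0$.

## 3. Second-order characterization of quasimonotonicity and pseudomonotonicity

We first recall the monotonicity notions that appear in [8].

**Definition 3.1.** A mapping $F:X\rightrightarrows X^*$ is called:

(i) *quasimonotone* if $\langle y,x'-x\rangle>0$ implies $\langle y',x'-x\rangle\ge0$ for all $(x,y),(x',y')\in\operatorname{gph}F$;

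(ii) *pseudomonotone* if the same premise always implies $\langle y',x'-x\rangle>0$;

(iii) *semisubmonotone* if, given $x\in X$ and $\varepsilon>0$, there is $\delta>0$ such that
$$\langle y'-y,x'-x\rangle\ge-\varepsilon\|x'-x\|$$
whenever $\|x'-x\|<\delta$, $y\in F(x)$ and $y'\in F(x')$.

Luc and Schaible [6] express their criterion through the extreme values of $\langle u,Au\rangle$ as $A$ ranges over the generalized Jacobian. In [8], these values are replaced by the following quantities.

**Definition 3.2** [8]. For $u\in X$, the *marginal function* of $F$ is
$$f_u(x):=\inf\{\langle y,u\rangle:y\in F(x)\}.$$
We denote by $\widehat D_+F(\bar x,u)$ the supremum, and by $\widehat D_-F(\bar x,u)$ the infimum, of all limits $\lim_n\langle z_n,u\rangle\in[-\infty,+\infty]$, where
$$x_n\to\bar x,\qquad y_n\in F(x_n),\qquad y_n\xrightarrow{w^*}\bar y\ \text{ for some }\bar y\in F(\bar x),\qquad z_n\in\widehat D^*F(x_n,y_n)(u).$$

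From now on, *$F$ is norm-w\* upper semicontinuous with nonempty w\*-compact values.* We have made explicit two conventions that are tacit in [8] and are used in the proof there: the values are nonempty, and $(y_n)$ converges in the topology of upper semicontinuity. Example 3.6 shows that the theorem fails if empty values are allowed, or if norm convergence is required.

The standing assumption has two standard consequences.

(a) *The infimum defining $f_u$ is attained, and $f_u$ is lower semicontinuous.* Attainment follows from compactness. Hence $f_u(x)>\alpha$ exactly when $F(x)$ lies in the w\*-open set $\{y:\langle y,u\rangle>\alpha\}$, and this is an open condition on $x$.

(b) *If $x_n\to\bar x$ and $y_n\in F(x_n)$, then a subsequence of $(y_n)$ w\*-converges to a point of $F(\bar x)$.* Indeed, each w\*-open set containing $F(\bar x)$ contains all but finitely many terms $y_n$. So $F(\bar x)\cup\{y_n:n\ge1\}$ is w\*-compact, and every cluster point of $(y_n)$ lies in $F(\bar x)$. Now apply (C).

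The next lemma is a local, Rolle-type relative of the approximate mean value theorem [12]. Penalizing by a distance function and reading off a sign at a nearest point is a known device; see Jules and Lassonde [4, proof of Theorem 2.1], where it is combined with a sum rule. Here the penalty is the squared distance to a ray, and no such rule is needed. The passage from $f_u$ to the coderivative is the observation behind [8, Lemma 3.8], which is attributed there to [7].

**Lemma 3.3.** *Let $u\ne0$ and $v\in\{u,-u\}$. Suppose that $a_n\to\bar x$, $0<t_n\to0$ and*
$$f_u(a_n)\le f_u(a_n+t_nv)\quad\text{for all }n.$$
*Then $\widehat D_+F(\bar x,u)\ge0$ if $v=u$, and $\widehat D_-F(\bar x,u)\le0$ if $v=-u$.*

**Proof.** By (a), for all large $n$ the function $f_u$ is bounded below on the closed ball $B$ with center $a_n$ and radius $r:=t_n\|v\|$. Fix such an $n$, and translate so that $a_n=0$. Put $m:=f_u(0)$ and $b:=t_nv$, and let $d$ be the distance to the ray $R:=\{sv:s\ge0\}$.

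Since $f_u(b)\ge m$, there is $\eta>0$ such that $f_u(x)\ge m-r^2/2$ when $\|x-b\|\le2\eta$. Choose $k>0$ with $k\eta^2\ge m-\inf_Bf_u$, and set
$$\psi:=f_u+q+kd^2.$$
We claim that
$$\psi(x)\ge m+r^2/2=\psi(0)+r^2/2\quad\text{whenever }\|x\|=r.\tag{3.1}$$
If $d(x)>\eta$, this follows from the choice of $k$. Otherwise, a point $p\in R$ nearest to $x$ satisfies $\|p-b\|=\big|\|p\|-\|x\|\big|\le\eta$. Then $\|x-b\|\le2\eta$, and (3.1) follows from the choice of $\eta$.

By (A), there is $\xi\in X^*$ with $\|\xi\|<r/2$ such that $\psi+\xi$ attains its minimum on $B$ at some point $x$. By (3.1), $x$ is interior to $B$. Take $p\in R$ nearest to $x$, take $y\in F(x)$ with $\langle y,u\rangle=f_u(x)$, and put
$$h:=q+kq(\cdot-p)+\xi,\qquad z:=-h'(x).$$
We have $f_u+h\ge\psi+\xi$, with equality at $x$, so $x$ also minimizes $f_u+h$ on $B$. Thus, for $x'\in B$ and $y'\in F(x')$,
$$\langle y'-y,u\rangle\ge f_u(x')-f_u(x)\ge h(x)-h(x')=\langle z,x'-x\rangle+o(\|x'-x\|).$$
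Hence $z\in\widehat D^*F(x,y)(u)$. Since $p+sv\in R$ for $s\ge0$, we have $q(x-p-sv)\ge q(x-p)$ for these $s$, and so $\langle q'(x-p),v\rangle\le0$. Therefore
$$\langle z,v\rangle\ge-\langle q'(x)+\xi,v\rangle\ge-3r\|v\|.$$

Undoing the translation, we obtain for each large $n$ a triple $(x_n,y_n,z_n)$ with
$$z_n\in\widehat D^*F(x_n,y_n)(u),\qquad\|x_n-a_n\|<t_n\|v\|,\qquad\langle z_n,v\rangle\ge-3t_n\|v\|^2.$$
By (b), along a subsequence $(y_n)$ w\*-converges to a point of $F(\bar x)$ and $\langle z_n,v\rangle$ has a limit in $[0,+\infty]$. This proves both assertions. □

We can now prove the theorem of Nadi and Zafarani. In the necessity part we compare the two sides of $\bar x$, as Khanh and Phat [5, Theorem 3.2] do, with a mean value inequality, for $C^{1,1}$ functions on $\mathbb R^n$. In the sufficiency part, the choice of $t_0$ is retained from [8].

**Theorem 3.4** [8, Theorem 3.15]. *Let $F:X\rightrightarrows X^*$ be norm-w\* upper semicontinuous with nonempty w\*-compact values. If $F$ is quasimonotone, then all $\bar x,u\in X$ satisfy the following conditions.*

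(i) *If $f_u(\bar x)=0$, then $\widehat D_+F(\bar x,u)\ge0$.*

(ii) *Suppose that $f_u(\bar x)=0$, that $\widehat D_-F(\bar x,u)\le0\le\widehat D_+F(\bar x,u)$, and that $\langle y_{\bar t},u\rangle>0$ for some $\bar t<0$ and $y_{\bar t}\in F(\bar x+\bar tu)$. Then there is $\hat t>0$ such that $\langle y,u\rangle\ge0$ for all $t\in[0,\hat t]$ and $y\in F(\bar x+tu)$.*

*Conversely, if $F$ is semisubmonotone and (i) and (ii) hold for all $\bar x,u\in X$, then $F$ is quasimonotone.*

**Proof.** Let $F$ be quasimonotone. Then (ii) is immediate from the definition, applied to $\bar x+\bar tu$ and $\bar x+tu$. For $u=0$, condition (i) holds because $0\in\widehat D^*F(x,y)(0)$ at every point of the graph.

Let $u\neq0$ and $f_u(\bar x)=0$. For $t>0$, quasimonotonicity shows that $f_u(\bar x-tu)>0$ implies $f_u(\bar x+tu)\ge0$. In other words,
$$f_u(\bar x-tu)\le f_u(\bar x)\qquad\text{or}\qquad f_u(\bar x)\le f_u(\bar x+tu).$$
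Lemma 3.3, with $v=u$, $t_n=1/n$ and the appropriate $a_n\in\{\bar x-t_nu,\bar x\}$, gives (i).

For the converse, take $x'=x+tu$ in the definition of semisubmonotonicity and divide by $t$. This gives
$$\limsup_{t\uparrow0}f_u(x+tu)\le\langle y,u\rangle\le\liminf_{t\downarrow0}f_u(x+tu)\quad\text{for all }(x,y)\in\operatorname{gph}F.\tag{3.2}$$
By (a), the middle term can be taken to be $f_u(x)$.

Suppose that $F$ is not quasimonotone. Then there are $(x_1,y_1)\in\operatorname{gph}F$ and $u\ne0$ such that $\langle y_1,u\rangle>0$ and $g(1)<0$, where $g(t):=f_u(x_1+tu)$. By (3.2), $g(t)>0$ for small $t>0$, so
$$t_0:=\sup\{t\in[0,1]:g(t)\ge0\}>0.$$
The first inequality in (3.2) gives $g(t_0)\ge0$. Hence $t_0<1$ and $g<0$ on $]t_0,1]$, and lower semicontinuity forces $g(t_0)=0$.

Put $\bar x:=x_1+t_0u$. By (i), $\widehat D_+F(\bar x,u)\ge0$. Lemma 3.3, with $v=-u$, $t_n=(1-t_0)/n$ and $a_n=\bar x+t_nu$, gives $\widehat D_-F(\bar x,u)\le0$. So (ii) applies with $\bar t=-t_0$ and $y_{\bar t}=y_1$. Its conclusion contradicts $g<0$ on $]t_0,1]$. □

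The result for functions follows as in [8]. To state it, consider the inequality
$$f(tx+(1-t)x')\le tf(x)+(1-t)f(x')+\varepsilon t(1-t)\|x-x'\|\quad(0<t<1).\tag{3.3}$$
The function $f$ is *approximately convex* if, for every $x_0$ and $\varepsilon>0$, it satisfies (3.3) for all $x,x'$ near $x_0$. It is *semismooth*, in the sense of [8], if this is required only for $x'=x_0$. A function on $\mathbb R^n$ is *lower-$C^1$* if it is locally the maximum of a compactly indexed family of $C^1$ functions whose values and gradients are jointly continuous.

**Corollary 3.5** [8, Corollary 3.16]. *Let $f:X\to\mathbb R$ be locally Lipschitz. If $f$ is quasiconvex, then $F=\partial_cf$ satisfies (i) and (ii) of Theorem 3.4. The converse holds in each of the following cases:*

(1) *$f$ is approximately convex;*

(2) *$X=\mathbb R^n$, and $f$ is semismooth and d-regular;*

(3) *$X=\mathbb R^n$, and $f$ is lower-$C^1$.*

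**Proof.** By [1, Theorem 4.1], quasiconvexity of $f$ is equivalent to quasimonotonicity of $\partial_cf$. It remains to check semisubmonotonicity in the three cases.

By [3], the Clarke subdifferential of a locally Lipschitz approximately convex function is submonotone, and in particular semisubmonotone. By the same paper, lower-$C^1$ functions on $\mathbb R^n$ are approximately convex. This settles (1) and (3).

In case (2), take $x'=x_0$ in (3.3) and form difference quotients at $t=0$ and $t=1$. For $x$ near $x_0$, d-regularity gives
$$f^\circ(x_0,x-x_0)\le f(x)-f(x_0)+\varepsilon\|x-x_0\|,$$
$$f^\circ(x,x_0-x)\le f(x_0)-f(x)+\varepsilon\|x-x_0\|.$$
Adding, we obtain $\langle y-y_0,x-x_0\rangle\ge-2\varepsilon\|x-x_0\|$ for all $y\in\partial_cf(x)$ and $y_0\in\partial_cf(x_0)$. □

The following example justifies the two conventions stated after Definition 3.2. It plays no part in the proof above.

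**Example 3.6.** First, suppose that empty values were allowed. On $\mathbb R$, let $F(x)=\{-x\}$ for $x\ge0$ and $F(x)=\emptyset$ for $x<0$. This mapping is upper semicontinuous and quasimonotone. However, $f_1(0)=0$ and $\widehat D_+F(0,1)=-1$, so (i) fails.

Next, we show that (i) fails if norm convergence of $(y_n)$ is required in Definition 3.2. In $X=\ell^2$, put
$$u:=(2^{-j})_{j\ge1},\qquad w(x):=\inf_j\,(2^jx_j+2^{-j}),\qquad C:=\{x:x_j\ge-4^{-j}\text{ for all }j\}.$$
Then $w$ is upper semicontinuous, $C=\{w\ge0\}$, $w(0)=0$ and $w(x+tu)=w(x)+t$. Let $d_C$ be the distance to the closed convex set $C$, and define
$$F(x):=\{\nu-su:\nu\in\partial_c d_C(x),\ 0\le s\le\max\{w(x),0\}\}.$$
This mapping satisfies the standing assumption, being the sum of two mappings that do. Outside $C$, the set $F(x)=\partial_cd_C(x)$ consists of one unit vector. On $C$, the set $\partial_cd_C(x)$ consists of the normals $\nu$ to $C$ at $x$ with $\|\nu\|\le1$. Such normals satisfy $\nu_j\le0$, with $\nu_j=0$ unless $x_j=-4^{-j}$. In particular, $F(0)=\{0\}$.

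To verify quasimonotonicity, let $y\in F(x)$, $y'\in F(x')$ and $\langle y,x'-x\rangle>0$. If $x,x'\in C$, the normal inequality at $x$ forces $\langle u,x'-x\rangle<0$, and the normal inequality at $x'$ then gives $\langle y',x'-x\rangle\ge0$. In all other cases $d_C(x')>d_C(x)$, so $x'\notin C$ and $\langle y',x'-x\rangle\ge d_C(x')-d_C(x)>0$.

Now let $y=\nu-su\in F(x)$ with $\|y\|<1$, and let $z\in\widehat D^*F(x,y)(u)$. Then $x\in C$. If $\nu\ne0$, then $w(x)=0$, so $y=\nu$ and $\langle y,u\rangle<0$. Since $(x,(1+t)y)\in\operatorname{gph}F$ for small $t>0$, this contradicts Definition 2.1. Hence $\nu=0$, and $(x+tu,y-tu)\in\operatorname{gph}F$ for all $t>0$. Definition 2.1 now gives $\langle z,u\rangle\le-\|u\|^2=-1/3$. With norm convergence, we would therefore have $\widehat D_+F(0,u)\le-1/3$, although $f_u(0)=0$.

We turn to pseudomonotonicity. According to [8, Theorem 3.19 and Corollary 3.20], sufficient conditions for pseudomonotonicity and pseudoconvexity result from deleting the hypothesis on $\bar t$ in (ii). These two sufficiency statements do not hold as printed.

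**Example 3.7.** Let $f(x)=-x$ for $x\le0$ and $f(x)=-x^2/2$ for $x\ge0$. This function is lower-$C^1$, being the sum of $\max\{-x,0\}$ and a $C^1$ function, and
$$F(x):=\partial_cf(x)=\begin{cases}\{-1\}&x<0,\\ [-1,0]&x=0,\\ \{-x\}&x>0.\end{cases}$$
Since $f$ is decreasing, it is quasiconvex, and (i) holds. For $u\ne0$, the equality $f_u(\bar x)=0$ occurs only when $\bar x=0$ and $u<0$. In that case $yu\ge0$ for every $y$ in the range of $F$. So (ii) holds even without the hypothesis on $\bar t$.

However, $-1\in F(1)$ and $0\in F(0)$, so $F$ is not pseudomonotone. Also, $0$ is a regular subgradient of $f$ at the origin, which is not a minimizer. Thus $f$ is not pseudoconvex.

The remedy is to test every point at which $\langle\cdot,u\rangle$ vanishes somewhere on $F(\bar x)$.

**Theorem 3.8.** *Let $F:X\rightrightarrows X^*$ be norm-w\* upper semicontinuous with nonempty w\*-compact values. If $F$ is pseudomonotone, then all $\bar x,u\in X$ satisfy condition (i) of Theorem 3.4 and the following condition.*

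(ii′) *If $\langle\bar y,u\rangle=0$ for some $\bar y\in F(\bar x)$, and $\widehat D_-F(\bar x,u)\le0\le\widehat D_+F(\bar x,u)$, then $f_u(\bar x+tu)\ge0$ for all sufficiently small $t>0$.*

*Conversely, if $F$ is semisubmonotone and (i) and (ii′) hold for all $\bar x,u\in X$, then $F$ is pseudomonotone.*

**Proof.** A pseudomonotone mapping is quasimonotone, so it satisfies (i). If $f_u(\bar x+tu)<0$ for some $t>0$, then pseudomonotonicity gives $\langle\bar y,u\rangle<0$ for all $\bar y\in F(\bar x)$. This proves (ii′).

For the converse, suppose that $F$ is not pseudomonotone. Then there are $(x_1,y_1)\in\operatorname{gph}F$ and $u\ne0$ such that $\langle y_1,u\rangle\ge0$ and $g(1)<0$, where $g(t):=f_u(x_1+tu)$.

Assume first that $g(t)\ge0$ for some $t\in[0,1]$. Define $t_0$ and $\bar x$ as in the proof of Theorem 3.4, now allowing $t_0=0$. As there, $t_0<1$, $g(t_0)=0$, $g<0$ on $]t_0,1]$ and $\widehat D_-F(\bar x,u)\le0\le\widehat D_+F(\bar x,u)$. This contradicts (ii′).

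Hence $g<0$ on $[0,1]$. By (3.2), $\langle y_1,u\rangle=0$ and $g(t)\to0$ as $t\downarrow0$. Thus, for each small $t>0$, we have $g(0)<g(t)$, and also $g(t)<g(s)$ for some $s\in\,]0,t[$. By Lemma 3.3, these inequalities give $\widehat D_+F(x_1,u)\ge0$ and $\widehat D_-F(x_1,u)\le0$, respectively. Condition (ii′) at $x_1$ now contradicts $g<0$ on $[0,1]$. □
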